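\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,a4wide,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

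\title{An Optimal $\mathcal{O}(\sqrt{\tau/T})$ Rate and an Optimal Burn-in for\\ Unprojected TD Learning with Unknown Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unprojected TD(0) with linear function approximation on one trajectory of a Markov chain whose mixing time $\tau$ is unknown. We seek robust guarantees, meaning ones that are uniform in the curvature and in the discount factor. Lee and Orabona (2025) proved that the iterates stay bounded and converge at rate $\log^2T/\sqrt T$, provided that the horizon $T$ is exponential in $\tau^3$. Their subsequent work obtains $\widetilde{\mathcal O}(\tau/\sqrt T)$ by putting $\tau$ in the stepsize. In this paper, we give a stepsize, computed from the trajectory, for which the iterates are bounded as soon as $T\ge\tau^2$. The rate is $\mathcal O(\sqrt{\tau/T})$, with no logarithmic factor in $T$, both in expectation and with high probability. The same stepsize gives a fast rate that is linear in $\tau$. We prove that the robust rate is minimax optimal, that no method ignorant of $\tau$ can shorten the burn-in $\tau^2$, and that data-independent stepsizes need a superpolynomial burn-in.
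\end{abstract}

\section{Introduction}

Temporal Difference (TD) learning \citep{sutton} estimates the value function of a policy from a stream of transitions. With linear features, each step costs a few inner products. Its analysis is delicate for two reasons: consecutive samples are dependent, and the size of an update grows with the size of the iterate.

Finite-time guarantees for TD(0) on a trajectory come in two kinds. \emph{Fast} rates decay as $1/T$, but degrade with the smallest eigenvalue $\omega$ of the feature covariance and with the discount factor $\gamma$. \emph{Robust} rates decay as $1/\sqrt T$ and, in the potential of \citet{liu}, involve neither quantity. The first robust analyses projected the iterates onto a ball \citep{bhandari,liu}. \citet{lee25} removed the projection. They showed that the iterates remain, in mean square, within a constant multiple of the natural radius $R$ of the problem.

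That theorem has a heavy hypothesis. If $\tau$ is the mixing time of the chain, it needs $T\ge\exp(2\tau^3/27)$. \citet{lee26} avoid this hypothesis by dividing the stepsize by $\tau$, which the learner rarely knows. They also give a variant that does not use $\tau$, whose constants are doubly exponential in $\tau$. This leaves two questions. How many samples are needed for bounded iterates when $\tau$ is unknown? What is the best robust rate once that many are available?

\begin{table}[t]
\centering\small
\caption{Robust guarantees for linear TD(0) on a single trajectory. Only the dependence on $\tau$ and $T$ is shown.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
Paper & Uses $\tau$ & Projects & Condition on $T$ & Rate\\
\midrule
\citet{liu} & no & yes & none & $\tau\log T/\sqrt T$\\
\citet{lee25} & no & no & $T\ge e^{\Omega(\tau^3)}$ & $\log^2T/\sqrt T$\\
\citet{lee26} & yes & no & none & $\tau\log T/\sqrt T$\\
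\textbf{This paper} & no & no & $T\ge\tau^2$ & $\sqrt{\tau/T}$\\
\midrule
Lower bound, Theorem~\ref{thm:lower} & no & either & $T=\Omega(\tau^2)$ & $\Omega(\sqrt{\tau/T})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
We answer both questions up to universal constants; see Table~\ref{tab}. We keep the TD(0) recursion and the assumptions of \citet{lee25}, and we give the learner no further information. The change is that one scalar stepsize is computed from an initial part of the trajectory. For $T\ge\tau^2$, the iterates are then bounded by a multiple of $R$ that can be taken arbitrarily close to $2$ (Theorem~\ref{thm:main}). Their average converges at rate $\min\{\sqrt{\tau/T},\,\tau/((1-\gamma)\omega T)\}$, in expectation (Corollary~\ref{cor:rate}) and with high probability (Theorem~\ref{thm:hp}). Theorem~\ref{thm:lower} shows that the burn-in and the robust rate are optimal, and that neither can be reached with a data-independent schedule that ignores $\tau$.

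\section{Related Work}

\citet{tsitsiklis} proved asymptotic convergence of linear TD, and \citet{bhandari} gave robust and fast rates under Markovian sampling, with a projection. Fast rates without a projection were obtained by \citet{srikant}, \citet{mou}, \citet{samsonov} and \citet{li}, among others. Their stability arguments use the curvature. For i.i.d.\ samples, \citet{kobeissi} prove a $1/T$ rate that is free of $\omega$, but depends on the dimension and on $1/(1-\gamma)$. The two papers closest to ours are \citet{lee25,lee26}, and we compare with them in Section~\ref{sec:compare}.

In convex optimization on a bounded domain, \citet{duchi} identified $\sqrt{\tau/T}$ as the optimal rate for ergodic data. \citet{dorfman} attained it up to logarithms without knowing $\tau$, using multilevel gradient estimates and AdaGrad. In that setting the domain bounds the iterates, so the question of stability does not arise. Our minimax lower bound follows the slowly refreshed chain of \citet{duchi}. Our burn-in lower bound uses an event too rare to be observed, a device also used by \citet{carmon} to study the price of adaptivity.

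Several of our tools are borrowed. The Poisson equation is classical in stochastic approximation \citep{benveniste}, and is central in \citet{lee26}. Bounding the residual of the averaged iterate goes back to \citet{polyak}, and is also how \citet{lee26} obtain their fast rate. Analyses of TD along an arbitrary trajectory originate with \citet{schapire}. Our stepsize is built from the variance statistic of \citet{allan}, evaluated by randomized trace estimation \citep{hutchinson}.

\section{Notation and Assumptions}

Norms are Euclidean for vectors and Frobenius for matrices. The letter $C$ denotes a universal constant, whose value may change between occurrences.

\subsection{Discounted Markov Reward Processes}

A fixed policy induces a Markov chain $(s_t)_{t\ge0}$ on a finite set $\mathcal S$, with transition matrix $P$ and an arbitrary initial state. The transition $Z_t=(s_t,s_{t+1})$ yields the reward $r(Z_t)$, where $|r|\le r_\infty$ and $r_\infty>0$. The discount factor is $\gamma\in[0,1)$.

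\begin{assumption}\label{as:erg}
The chain is irreducible and aperiodic.
\end{assumption}

Let $\pi$ be the stationary distribution. We write $\E_s$ and $\E_\pi$ for the chain started from $s$ and from $\pi$. The mixing time is
\[
\tau=\min\Big\{t\ge1:\ \max_s\norm{P^t(s,\cdot)-\pi}_{\rm TV}\le1/4\Big\}.
\]
By submultiplicativity \citep[Section~4.4]{levin}, for all $t\ge0$,
\begin{equation}\label{eq:mix}
\max_s\norm{P^t(s,\cdot)-\pi}_{\rm TV}\le\max_{s,s'}\norm{P^t(s,\cdot)-P^t(s',\cdot)}_{\rm TV}\le2^{-\lfloor t/\tau\rfloor}.
\end{equation}

\subsection{TD(0) with Linear Function Approximation}

Values are approximated by $V_{\bth}(s)=\bphi(s)^\top\bth$, with $\bth\in\R^d$.

\begin{assumption}\label{as:feat}
We have $\norm{\bphi(s)}\le\phi_\infty$ for all $s$, and $\omega\coloneqq\lambda_{\min}(\E_\pi[\bphi(s_0)\bphi(s_0)^\top])>0$.
\end{assumption}

Both assumptions are in force throughout.

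\paragraph{Update and fixed point.}
The TD(0) direction is
\[
\bg(\bth,(s,s'))=\big(r(s,s')+\gamma\bphi(s')^\top\bth-\bphi(s)^\top\bth\big)\bphi(s).
\]
Its stationary mean is $-A(\bth-\bth^*)$, where $A=\E_\pi[\bphi(s_0)(\bphi(s_0)-\gamma\bphi(s_1))^\top]$ and $\bth^*$ is the TD fixed point. The natural radius of the problem is
\[
R=\max\{r_\infty/\phi_\infty,\ \norm{\bth^*}\}.
\]

\paragraph{Potential.}
As in \citet{liu} and \citet{lee25}, with $u=V_{\bth}-V_{\bth^*}$, the error is measured by
\[
f(\bth)=(1-\gamma)\,\E_\pi[u(s_0)^2]+\frac\gamma2\,\E_\pi[(u(s_1)-u(s_0))^2].
\]
Expanding the square gives
\begin{equation}\label{eq:f}
f(\bth)=\ip{\bth-\bth^*}{A(\bth-\bth^*)}\ge(1-\gamma)\,\omega\,\norm{\bth-\bth^*}^2 .
\end{equation}

\section{Unprojected TD Learning with a Calibrated Stepsize}

\begin{algorithm}[t]
\caption{Unprojected TD(0) with a calibrated stepsize}
\label{alg}
\begin{algorithmic}[1]
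\STATE \textbf{Input:} budget $T\ge6$, $\phi_\infty$, $c\ge8$, integers $q\ge1$ and $k\ge10\log T$
\STATE $n=\lfloor T/3\rfloor$ and $\hat r=\max_{0\le t<n}|r(Z_t)|$
\STATE Draw $\Gamma\in\R^{(d+1)\times k}$ with independent $\mathcal N(0,1/k)$ entries
\STATE For $0\le t<n$, let $Y_t=\widetilde G(Z_{n+t})\Gamma$, where, with $0/0=0$,
\[
\widetilde G(s,s')=\frac{\bphi(s)}{\phi_\infty}\left(\frac{r(s,s')}{\max\{\hat r,|r(s,s')|\}},\ \frac{(\gamma\bphi(s')-\bphi(s))^\top}{\phi_\infty}\right)\in\R^{d\times(d+1)}
\]
\STATE For each $L\in\{1,2,4,\dots\}$ with $m_L\coloneqq\lfloor n/(2L)\rfloor\ge q$, compute
\[
\widehat S_L=\sum_{i=0}^{m_L-1}\Big\lVert\sum_{t=2iL}^{(2i+1)L-1}(Y_t-Y_{t+L})\Big\rVert^2
\]
\STATE $\widehat S=\max_L\widehat S_L$ (zero if there is no such $L$) and $\eta=\big(c\,\phi_\infty^2\sqrt{n+\widehat S}\,\big)^{-1}$
\STATE $\bth_0=\mathbf 0$ and $\bth_{t+1}=\bth_t+\eta\,\bg(\bth_t,Z_{2n+t})$ for $0\le t<n$
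\STATE \textbf{Output:} $\bar\bth=\frac1n\sum_{t=0}^{n-1}\bth_t$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} reads the trajectory once. The first third fixes the scale of the rewards. The second third measures how much the sums of the update over adjacent windows differ, at every dyadic window length. The last third runs ordinary TD(0). The choice $c=8$, $q=1$, $k=\lceil10\log T\rceil$ is always valid.

The matrix $\widetilde G$ has rank at most one, and each window sum is the sum of two window sums from the scale below. With the above $k$, calibration therefore takes $\mathcal O(d\log T)$ amortized time per sample and $\mathcal O(d\log^2T)$ memory.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with $q=1$. If $T\ge\tau^2$, then
\[
\E\Big[\max_{t\le n}\norm{\bth_t}^2\Big]\le\Big(2+\frac Cc\Big)^2R^2
\qquad\text{and}\qquad
\E\big[\norm{A(\bar\bth-\bth^*)}^2\big]\le C\,c^2\phi_\infty^4R^2\,\frac\tau T .
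\]
\end{theorem}

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:main},
\[
\E[f(\bar\bth)]\le C\phi_\infty^2R^2\min\left\{c\sqrt{\frac\tau T},\ \frac{c^2\phi_\infty^2\,\tau}{(1-\gamma)\,\omega\,T}\right\}.
\]
\end{corollary}

Behind these statements is a tail bound that holds at every horizon.

\begin{theorem}\label{thm:hp}
Run Algorithm~\ref{alg} with any admissible inputs. For $\delta\in(0,1)$, let $\ell=\max\{q,\log(e/\delta)\}$ and
\[
\beta=1+\frac{\tau^2\ell}T,\qquad
\rho=2+\frac Cc\sqrt{\beta\Big(\ell+\frac{\tau}{c\sqrt T}\Big)},\qquad
\varepsilon=\Big(1+\frac c{\sqrt q}\Big)\sqrt{\frac{\beta\tau\ell}T}.
\]
With probability at least $1-\delta-e^{-k/5}$,
\[
\max_{t\le n}\norm{\bth_t}\le\rho R
\qquad\text{and}\qquad
f(\bar\bth)\le C\rho^2\phi_\infty^2R^2\min\Big\{\varepsilon,\ \frac{\phi_\infty^2\varepsilon^2}{(1-\gamma)\omega}\Big\}.
\]
In particular, take $q=\lceil\log(e/\delta)\rceil$, $c=8\sqrt q$ and $k=\lceil10\log(T/\delta)\rceil$. If $T\ge q\tau^2$, then the bounds hold with probability at least $1-2\delta$, with $\rho\le C$ and $\varepsilon\le C\sqrt{\tau\log(e/\delta)/T}$.
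\end{theorem}

Section~\ref{sec:sketch} outlines the argument and proves the corollary. The two theorems are proved in Appendices~\ref{app:notation}--\ref{app:iterates}. We did not optimize the constant $C$.

\paragraph{Can the condition on $T$ or the rate be improved?}
An \emph{estimator} $\hat\bth$ is any randomized function of $s_0,\dots,s_T$. It may depend on $T$, $\gamma$, $r$ and $\bphi$, but not on $P$. Call it \emph{$K$-robust} if $\E[f(\hat\bth)]\le KR^2/\sqrt T$ on every problem with $\phi_\infty=r_\infty=1$ and $\tau=1$. This asks for a robust rate only on the fastest mixing chains. Algorithm~\ref{alg} with $q=1$ is $\mathcal O(c)$-robust, and the algorithm of \citet{lee25} is $\mathcal O(\log^2T)$-robust for large $T$.

\begin{theorem}\label{thm:lower}
Let $4\le\bar\tau\le T$ be integers and let $1\le K\le\sqrt T/4$. In each case below there is a two-state problem with $d=1$, $\phi_\infty=r_\infty=R=1$ and $\tau\le\bar\tau$ on which the stated bound holds.
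\begin{enumerate}
\item[(a)] If $\hat\bth$ is $K$-robust and $\bar\tau\ge16K\sqrt T$, then $\displaystyle\E\norm{\hat\bth}^2\ge\frac{\bar\tau^2}{2048K^2T}$.
\item[(b)] Suppose that $\hat\bth$ is $K$-robust, and is a weighted average of unprojected TD(0) iterates started at zero, with stepsizes and weights that depend only on $T$ and $\gamma$. Then
\[
\max_t\E\norm{\bth_t}^2\ge\frac{\bar\tau}{192K^2}
\qquad\text{and}\qquad
\E[f(\hat\bth)]\ge\frac{\bar\tau}{48K\sqrt T}.
\]
\item[(c)] For every estimator, even one that knows $\bar\tau$, $\E[f(\hat\bth)]\ge\frac18\sqrt{\bar\tau/T}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (a), no $\mathcal O(1)$-robust method can guarantee an output of size $\mathcal O(R)$ when $\tau\le T\ll\tau^2$. Hence the hypothesis of Theorem~\ref{thm:main} is sharp. So is the trade-off with $K$: at fixed confidence, Theorem~\ref{thm:hp} gives $\rho=\mathcal O(1)$ whenever $\tau\le c\sqrt T$. By (c), the robust rate is optimal, and not knowing $\tau$ costs only a constant factor after the burn-in.

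The hard instances have $\gamma$ close to $1$. Optimality thus refers to guarantees that are uniform in $\gamma$, as are the robust guarantees of \citet{lee25,lee26}.

\paragraph{Must the stepsize depend on the data?}
Yes. By (b), a fixed schedule with $K=\log^aT$ can guarantee $\E\norm{\bth_t}^2\le\rho^2R^2$ only if $\log T\ge(\tau/(192\rho^2))^{1/(2a)}$. Its error is also linear in $\tau$, up to logarithms. No sharper analysis of the schedule of \citet{lee25} can therefore give a polynomial burn-in.

\subsection{Detailed Comparison with Previous Results}\label{sec:compare}

\paragraph{Comparison with stepsizes that ignore $\tau$.}
\citet{lee25} use a mixing bound $\max_s\norm{P^t(s,\cdot)-\pi}_{\rm TV}\le2\alpha^t$ with $\alpha\in[1/2,1)$, and assume $\log T\ge2/\log^3(1/\alpha)$. Since $\tau\le3/\log(1/\alpha)$, their hypothesis implies both $T\ge\exp(2\tau^3/27)$ and ours. They bound $\max_t\E\norm{\bth_t}^2$ by $\rho_c^2R^2$, with $\rho_c\to2$ as $c\to\infty$. Theorem~\ref{thm:main} has the same limit, with the maximum inside the expectation. The factor $\log^2T$ in their rate is $\Omega(\tau^6)$ wherever their theorem applies, and we replace it by $\sqrt\tau$.

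\paragraph{Comparison with stepsizes that use $\tau$.}
With probability $1-\delta$, and up to powers of $\log T$, \citet{lee26} obtain the rates $\tau\sqrt{\log(1/\delta)/T}$ and $\tau^2\log(1/\delta)/((1-\gamma)\omega T)$. Theorem~\ref{thm:hp} improves these by factors $\sqrt\tau$ and $\tau$, removes the powers of $\log T$, and does not take $\tau$ as an input. When its condition $T\ge q\tau^2$ fails, their rates are no better in order than the trivial bound $f(\mathbf 0)\le2\phi_\infty^2R^2$.

Their result does have two features that ours lacks. Their iterates are bounded at all horizons, which Theorem~\ref{thm:lower}(a) rules out when $\tau$ is unknown. Their schedule also needs no horizon, whereas we need restarts to dispense with $T$ (Appendix~\ref{app:doubling}).

\section{Proof Sketch and Differences with Prior Proofs}\label{sec:sketch}

In this sketch, let $\phi_\infty=r_\infty=1$ and $\be_t=\bth_t-\bth^*$.

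\paragraph{Prior work: Absorbing the Markovian bias.}
\citet{lee25,lee26} compare the whole update with its stationary mean. This produces an error of order $\tau\sum_t\eta_t^2$ times the largest squared norm of the iterates, which an induction must absorb. The stepsize must therefore be small in terms of $\tau$. With an estimated stepsize, such an argument gives no useful control on the event that the estimate is too large.

\paragraph{Our approach: Telescoping along the trajectory.}
Put $a_t=\bphi(s_t)^\top\be_t$, $b_t=\bphi(s_{t+1})^\top\be_t$ and $\Delta_t=a_t-\gamma b_t$. To first order, the part of the update that is linear in $\be_t$ changes $\norm{\be_t}^2$ by
\begin{equation}\label{eq:tele}
-2\eta\Delta_ta_t=-\eta\Delta_t^2+\eta(\gamma^2b_t^2-a_t^2)\le-\eta\Delta_t^2+\eta(b_t^2-a_t^2).
\end{equation}
The numbers $b_t$ and $a_{t+1}$ involve the same state, so the last term telescopes up to one step of the iterate. Mixing is then needed only for the noise at $\bth^*$. As long as $\eta\le1/(8\sqrt n)$, a stepsize that is too large costs only a polynomial factor.

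\paragraph{Our approach: Measuring the noise.}
We never estimate $\tau$. We show that all the Poisson terms are controlled by a single number $v=\mathcal O(\tau)$. It is the normalized second moment of the difference between two adjacent window sums of length about $\tau$. The right window length is unknown, so the algorithm maximizes over all of them. We prove that, with high probability and for $q=1$,
\[
nv\le C(\widehat S+\tau^2\ell)\qquad\text{and}\qquad\widehat S\le C\tau n\ell .
\]
The maximum costs no logarithm, because the number of windows doubles from one scale to the next. The term $\tau^2\ell$ accounts for excursions of length $\tau$ that calibration did not see. One such excursion can move the iterate by $\eta\tau$, which is of order at most $\tau/\sqrt T$. This is the source of the burn-in, and of the matching lower bound.

\paragraph{Convergence result.}
\begin{proof}[Proof of Corollary~\ref{cor:rate}]
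Let $\bar\be=\bar\bth-\bth^*$. By \eqref{eq:f}, we have $f(\bar\bth)\le\norm{\bar\be}\norm{A\bar\be}$ and $(1-\gamma)\omega\norm{\bar\be}\le\norm{A\bar\be}$. Hence
\begin{equation}\label{eq:two}
f(\bar\bth)\le\min\Big\{\norm{\bar\be}\,\norm{A\bar\be},\ \frac{\norm{A\bar\be}^2}{(1-\gamma)\omega}\Big\}.
\end{equation}
Theorem~\ref{thm:main} gives $\E\norm{\bar\be}^2\le CR^2$ and bounds $\E\norm{A\bar\be}^2$. Take expectations, using Cauchy--Schwarz for the first entry.
\end{proof}

\section{Conclusion}

With one calibrated stepsize, unprojected TD(0) attains the optimal robust rate $\sqrt{\tau/T}$ without knowing $\tau$, after a burn-in of the optimal order $\tau^2$. We have not determined the exact behavior before the burn-in. There, at fixed confidence, Theorem~\ref{thm:hp} bounds $\max_t\norm{\bth_t}^2/R^2$ by $\mathcal O((\tau^2/T)^{3/2})$, while our lower bound is of order $\tau^2/T$.

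\appendix

\section{Summary of Notation}\label{app:notation}

The algorithm and the claims are invariant under the substitutions $\bphi\to\bphi/\phi_\infty$, $r\to r/r_\infty$, $\bth\to\bth\phi_\infty/r_\infty$ and $\eta\to\eta\phi_\infty^2$. We therefore assume $\phi_\infty=r_\infty=1$, so that $R=\max\{1,\norm{\bth^*}\}$. Note that $T/4\le n\le T/3$. Define
\[
G(s,s')=\bphi(s)\big(r(s,s'),\ (\gamma\bphi(s')-\bphi(s))^\top\big).
\]
Then $\bg(\bth,z)=G(z)(1,\bth)$, where $(1,\bth)$ is a column vector in $\R^{d+1}$. Both $G$ and $\widetilde G$ have norm at most $3$.

Let $L_*$ be the power of two in $[4\tau,8\tau)$. For a function $F$ of a transition, with values in a Euclidean space, set
\[
J_L(F)=\sum_{t=0}^{L-1}\big(F(Z_t)-F(Z_{t+L})\big),\qquad v(F)=\frac{\E_\pi\norm{J_{L_*}(F)}^2}{L_*}.
\]
Throughout, $\ell\ge1$ is a real number, and
\[
v=v(G)\le36L_*\le288\tau,\qquad U=nv+\tau^2\ell .
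\]
All probability bounds hold for every initial state.

\section{Technical Lemmas}

The first two lemmas give multiplicative Chernoff bounds in the spirit of \citet{chung}. We prove the forms that we need.

\begin{lemma}\label{lem:prod}
Let $N\ge\tau$, let $W=W(s_0,\dots,s_N)$, and put $W_i=W(s_{iN},\dots,s_{(i+1)N})$. Let $\psi_m(s)=\E_s\prod_{i<m}W_i$.
\begin{enumerate}
\item[(a)] If $W\ge1$ and $\max_s\E_sW\le5/4$, then $\psi_m\le2\exp(2m(\E_\pi W-1))$.
\item[(b)] If $3/4\le W\le1$, then $\psi_m\le2\exp(-\frac m2(1-\E_\pi W))$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\psi_0=1$ and $\psi_{m+1}(s)=\E_s[W\psi_m(s_N)]$. We show by induction that $\max\psi_m\le2\min\psi_m$. Let $b=\min P^N\psi_m\ge\min\psi_m$. The oscillation of $\psi_m$ is at most $b$, so \eqref{eq:mix} gives $b\le P^N\psi_m\le3b/2$. In case (a),
\[
b\le\psi_{m+1}\le P^N\psi_m+\tfrac14\max\psi_m\le2b .
\]
In case (b), $3b/4\le\psi_{m+1}\le3b/2$. This completes the induction, and so $\frac12\pi\psi_m\le\psi_m\le2\pi\psi_m$.

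By stationarity, $\pi\psi_{m+1}=\pi\psi_m+\E_\pi[(W-1)\psi_m(s_N)]$. The ratio $\pi\psi_{m+1}/\pi\psi_m$ is therefore at most $1+2(\E_\pi W-1)$ in case (a), and at most $1-\frac12(1-\E_\pi W)$ in case (b). Multiply these ratios.
\end{proof}

\begin{lemma}\label{lem:chernoff}
Let $n\ge1$ and $M>0$. Each of the following holds with probability at least $1-2e^{-\ell}$.
\begin{enumerate}
\item[(a)] If $0\le y(s,s')\le M$ and $\max_s\E_s\sum_{t<\tau}y(Z_t)\le M$, then
\[
\sum_{t<n}y(Z_t)\le5n\,\E_\pi y(Z_0)+15M\ell .
\]
\item[(b)] If $N\ge\tau$, $0\le X(s_0,\dots,s_N)\le M$ and $X_i=X(s_{iN},\dots,s_{(i+1)N})$, then
\[
\frac nN\,\E_\pi X\le3\sum_{i<\lfloor n/N\rfloor}X_i+11M\ell .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We begin with Khas'minskii's classical argument. Let $\lambda=1/(10M)$, $y_t=y(Z_t)$, $W=\exp(\lambda\sum_{t<\tau}y_t)$ and $\Lambda=\max_s\E_sW$. We have
\[
W-1=\sum_{t<\tau}(e^{\lambda y_t}-1)\exp\Big(\lambda\sum_{t<j<\tau}y_j\Big).
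\]
Given $s_0,\dots,s_{t+1}$, the last factor has expectation at most $\Lambda$. Since $e^{\lambda y_t}-1\le2\lambda y_t$, we get $\E_sW-1\le2\lambda\Lambda\,\E_s\sum_{t<\tau}y_t$. Hence $\Lambda\le1+\Lambda/5$, that is, $\Lambda\le5/4$. It follows that $\E_\pi W-1\le\frac52\lambda\tau\,\E_\pi y_0$.

Apply Lemma~\ref{lem:prod}(a) with $m=\lceil n/\tau\rceil$, and then Markov's inequality. With the stated probability, $\sum_{t<n}y_t\le5m\tau\,\E_\pi y_0+10M\ell$. Finally, $m\tau\le n+\tau$ and $\tau\,\E_\pi y_0\le M$.

(b) Take $W=e^{-X/(4M)}\in[3/4,1]$, which satisfies $1-W\ge X/(5M)$. With $m=\lfloor n/N\rfloor$, Lemma~\ref{lem:prod}(b) and Markov's inequality give $m\,\E_\pi X\le\frac52\sum_{i<m}X_i+10M\ell$. Now use $n/N\le m+1$.
\end{proof}

The next lemma rests on the exponential supermartingale of \citet{bercu}.

\begin{lemma}\label{lem:mart}
Let $\bzeta_t$ and $\bx_t$ be bounded random vectors. Assume that $\bzeta_t$ is $\F_{t+1}$-measurable with $\E[\bzeta_t\mid\F_t]=\mathbf 0$, and that $\bx_t$ is $\F_t$-measurable. Put $Q=\sum_{t<n}(\norm{\bzeta_t}^2+\E[\norm{\bzeta_t}^2\mid\F_t])$ and fix $u,\sigma>0$. Each of the following implications holds with probability at least $1-e^{-\ell}$:
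\begin{align}
Q\le u\ &\Longrightarrow\ \max_{t\le n}\,2\sum_{j<t}\ip{\bzeta_j}{\bx_j}\le\sigma\max_{t\le n}\norm{\bx_t}^2+\frac{2u\ell}\sigma,\label{eq:m1}\\
Q\le u\ &\Longrightarrow\ \max_{t\le n}\Big\lVert\sum_{j<t}\bzeta_j\Big\rVert^2\le10u\ell.\label{eq:m2}
\end{align}
\end{lemma}

\begin{proof}
Let $X_j=(\sigma/u)\ip{\bzeta_j}{\bx_j}$. For all real $x$, $e^{x-x^2/2}\le1+x+x^2/2$. Hence
\[
\exp\sum_{j<t}\Big(X_j-\tfrac12X_j^2-\tfrac12\E[X_j^2\mid\F_j]\Big)
\]
is a supermartingale. By Ville's inequality, it stays below $e^\ell$ with probability at least $1-e^{-\ell}$. Cauchy--Schwarz then gives \eqref{eq:m1}. For \eqref{eq:m2}, take $\bx_t=\sum_{j<t}\bzeta_j$ and $\sigma=1/2$, and use $\norm{\bx_t}^2\le2\sum_{j<t}\ip{\bzeta_j}{\bx_j}+Q$.
\end{proof}

\section{The Poisson Equation and Window Differences}

Let $\norm F\le3$ and $\bar F=\E_\pi F(Z_0)$. Define
\[
H(s)=\sum_{t\ge0}\E_s[F(Z_t)-\bar F],\qquad\Xi(s,s')=F(s,s')-\bar F+H(s')-H(s).
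\]
Write $H_t=H(s_t)$ and $\Xi_t=\Xi(Z_t)$. Then $\pi H=0$, the $\Xi_t$ are martingale differences for $\F_t=\sigma(s_0,\dots,s_t)$, and
\begin{equation}\label{eq:poisson}
F(Z_t)-\bar F=\Xi_t+H_t-H_{t+1}.
\end{equation}
By \eqref{eq:mix}, $\norm H\le12\tau$, and so $\norm\Xi\le30\tau$. Summing \eqref{eq:poisson} gives $\norm{\sum_{t<\tau}\Xi_t}\le30\tau$. By orthogonality of martingale differences,
\begin{equation}\label{eq:block}
\max_s\E_s\sum_{t<\tau}\norm{\Xi_t}^2\le900\tau^2,\qquad\text{and hence}\qquad\E_\pi\norm{\Xi_0}^2\le900\tau .
\end{equation}
Summing \eqref{eq:poisson} over two adjacent windows gives
\begin{equation}\label{eq:haar}
J_L(F)=M_L+H_0-2H_L+H_{2L},\qquad M_L\coloneqq\sum_{t<L}(\Xi_t-\Xi_{t+L}).
\end{equation}
The following lemma shows that the martingale and boundary parts of \eqref{eq:haar} cannot cancel at scale $L_*$. It does not need reversibility.

\begin{lemma}\label{lem:key}
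We have $\E_\pi\norm{H_0}^2\le C\tau\,v(F)$ and $\E_\pi\norm{\Xi_0}^2\le C\,v(F)$.
\end{lemma}

\begin{proof}
Write $L=L_*$ and $J=J_L(F)$, and let $\norm\cdot_2$ be the root mean square under $\E_\pi$. Suppose $\pi u=0$. By \eqref{eq:mix}, $\sum_{s'}|P^L(s,s')-\pi(s')|\le1/8$. Cauchy--Schwarz then gives
\[
\norm{P^Lu(s)}^2\le\frac18\sum_{s'}\big(P^L(s,s')+\pi(s')\big)\norm{u(s')}^2 .
\]
Averaging over $\pi$ yields $\norm{P^Lu}_2\le\frac12\norm u_2$, so $\norm{(I-P^L)u}_2\ge\frac12\norm u_2$.

By \eqref{eq:haar}, $\E[J\mid s_0]=(I-P^L)^2H(s_0)$. Applying the last inequality twice, we obtain $\norm{H_0}_2\le4\norm J_2$. Then \eqref{eq:haar} gives $\norm{M_L}_2\le17\norm J_2$. It remains to note that $\norm{M_L}_2^2=2L\,\E_\pi\norm{\Xi_0}^2$ and $\norm J_2^2=L\,v(F)$.
\end{proof}

\begin{lemma}\label{lem:qv}
For every $n\ge1$, with probability at least $1-4e^{-\ell}$,
\begin{align*}
\sum_{t<n}\big(\norm{\Xi_t}^2+\E[\norm{\Xi_t}^2\mid\F_t]\big)&\le C\big(n\,v(F)+\tau^2\ell\big),\\
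\sum_{t\le n}\norm{H_t}^2&\le C\tau\big(n\,v(F)+\tau^2\ell\big).
\end{align*}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:chernoff}(a) twice. First take $y(s,s')=\norm{\Xi(s,s')}^2+\E_s\norm{\Xi_0}^2$ and $M=1800\tau^2$, which \eqref{eq:block} allows. Then take $y(s,s')=\norm{H(s)}^2$ and $M=144\tau^3$, and add $\norm{H_n}^2\le144\tau^2$. Lemma~\ref{lem:key} bounds the two means.
\end{proof}

\begin{lemma}\label{lem:subg}
There is a universal $C_0$ such that $\E_s\exp\big(\norm{J_L(F)}^2/(C_0\tau L)\big)\le2$ for all $s$ and all $L\ge1$.
\end{lemma}

\begin{proof}
By integration of the tail, it suffices to prove $\Prob_s(\norm{J_L(F)}^2>C\tau L\ell)\le5e^{-\ell}$ for all $\ell\ge1$. If $\tau\ell\ge L$, this follows from $\norm{J_L(F)}\le6L$.

Otherwise $\tau^2\ell\le\tau L$. Apply Lemma~\ref{lem:qv} with $n=2L$, using $v(F)\le288\tau$. Then apply \eqref{eq:m2} to the differences $\pm\Xi_t$, with $u=C\tau L$. This gives $\norm{M_L}^2\le C\tau L\ell$ with probability at least $1-5e^{-\ell}$. The other terms in \eqref{eq:haar} have squared norm at most $C\tau^2\le C\tau L$.
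\end{proof}

\section{Accuracy of the Calibration}

Call $L$ \emph{admissible} if it is used in Algorithm~\ref{alg}. Let $S_L$ be defined as $\widehat S_L$, with $\widetilde G(Z_{n+t})$ in place of $Y_t$. Let $\mathcal E$ be the event that $S_L/4\le\widehat S_L\le4S_L$ for all admissible $L$.

\begin{lemma}\label{lem:sketch}
We have $\Prob(\mathcal E^c)\le e^{-k/5}\le T^{-2}$.
\end{lemma}

\begin{proof}
Condition on the trajectory, and suppose $S_L>0$, since otherwise $\widehat S_L=0$. Stack the window differences into one matrix and take its singular value decomposition. This shows that $\widehat S_L/S_L$ is a convex combination of $\chi^2_k/k$ variables. By Jensen's inequality, it obeys the Chernoff bound of a single such variable. That bound is $(xe^{1-x})^{k/2}$, for the upper tail at $x>1$ and for the lower tail at $x<1$. It is at most $e^{-0.3k}$ for $x=4$ and for $x=1/4$. There are at most $T/2$ scales, and $Te^{-0.3k}\le e^{-k/5}$ because $k\ge10\log T$.
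\end{proof}

\begin{proposition}\label{prop:cal}
Let $\ell\ge q$. On $\mathcal E$, outside an event of probability at most $5e^{-\ell}$,
\[
\widehat S\le C\tau n\ell/q\qquad\text{and}\qquad U\le C(\widehat S+\tau^2\ell).
\]
\end{proposition}

\begin{proof}
\emph{Upper bound.} Condition on $s_0,\dots,s_n$, which fixes $\hat r$ and the function $\widetilde G$. Lemma~\ref{lem:subg} and the Markov property give $\E\exp(S_L/(C_0\tau L))\le2^{m_L}$. Therefore
\[
\Prob\big(S_L>C_0\tau L(2m_L+\ell)\big)\le(2e^{-2})^{m_L}e^{-\ell}.
\]
The $m_L$ are distinct positive integers, so these probabilities sum to at most $e^{-\ell}$. For admissible $L$, we have $L(2m_L+\ell)\le n+n\ell/(2q)\le2n\ell/q$. This proves the first claim.

\emph{Lower bound.} If $L_*$ is not admissible, then $n<2L_*q\le16\tau\ell$. Hence $nv\le C\tau^2\ell$, and we are done. Otherwise, under the same conditioning, apply Lemma~\ref{lem:chernoff}(b) with $N=2L_*$, $X=\norm{J_{L_*}(\widetilde G)}^2$ and $M=36L_*^2$. With probability at least $1-2e^{-\ell}$,
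\begin{equation}\label{eq:low}
n\,v(\widetilde G)\le6S_{L_*}+C\tau^2\ell .
\end{equation}

\emph{Effect of clipping.} With $\hat r$ held fixed, let $p$ be the stationary probability that $|r(Z_0)|>\hat r$. We claim that $np\le11\tau\ell$ with probability at least $1-2e^{-\ell}$. This is trivial if $n\le11\tau\ell$. Otherwise, let $x$ be the largest value of $|r|$ such that $n\,\Prob_\pi(|r(Z_0)|\ge x)>11\tau\ell$. Apply Lemma~\ref{lem:chernoff}(b) to the first $n$ transitions, with $N=\tau$, $M=1$ and $X=\tau^{-1}\sum_{t<\tau}\mathbf 1\{|r(Z_t)|\ge x\}$. It forces $\sum_iX_i>0$, so $\hat r\ge x$. The claim follows from the maximality of $x$.

The matrices $G$ and $\widetilde G$ differ only in the first column. The first column of $G$ equals $\hat r$ times that of $\widetilde G$, plus a vector $F^\circ$ with $\norm{F^\circ}\le\mathbf 1\{|r|>\hat r\}$. Cauchy--Schwarz gives $v(F^\circ)\le4L_*p$. Since $\hat r\le1$,
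\[
nv\le2n\,v(\widetilde G)+2n\,v(F^\circ)\le2n\,v(\widetilde G)+C\tau^2\ell .
\]
Combine this with \eqref{eq:low} and with $S_{L_*}\le4\widehat S$.
\end{proof}

\section{Bounded Iterates}\label{app:iterates}

We first treat a deterministic stepsize, with no condition linking it to $\tau$.

\begin{proposition}\label{prop:fixed}
Let $c\ge8$ and $0<\eta\le1/(c\sqrt n)$. Let $\bth_0=\mathbf 0$ and $\bth_{t+1}=\bth_t+\eta\,\bg(\bth_t,Z_t)$, and let $\bar\bth$ be the average of $\bth_0,\dots,\bth_{n-1}$. Set
\[
\kappa=\eta\sqrt{U(\ell+\eta\tau)},\qquad\rho_\eta=2+C\Big(\frac1c+\kappa\Big).
\]
With probability at least $1-6e^{-\ell}$, we have $\max_{t\le n}\norm{\bth_t}\le\rho_\eta R$ and
\begin{equation}\label{eq:res}
\norm{A(\bar\bth-\bth^*)}\le\frac{C\rho_\eta R}n\Big(\frac1\eta+\sqrt{U\ell}+\eta\sqrt{n\tau U}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $H$ and $\Xi$ be associated with $F=G$, and work on the event of Lemma~\ref{lem:qv}. Write $\bphi_t=\bphi(s_t)$, $\bg_t=\bg(\bth_t,Z_t)$ and $\be_t=\bth_t-\bth^*$. Let $a_t$, $b_t$ and $\Delta_t$ be as in \eqref{eq:tele}.

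\emph{Step 1: A one-step inequality.}
Let $\bw^*=(1,\bth^*)$, $\bh_t=H_t\bw^*$ and $\bxi_t=\Xi_t\bw^*$. We have $\norm{\bw^*}\le\sqrt2R$ and $\bar G\bw^*=\mathbf 0$. So \eqref{eq:poisson} gives $\bg_t=\bxi_t+\bh_t-\bh_{t+1}-\Delta_t\bphi_t$. The corrected error $\bx_t=\be_t+\eta\bh_t$ then satisfies
\[
\bx_{t+1}=\bx_t+\eta\bxi_t-\eta\Delta_t\bphi_t .
\]
Expanding the square,
\[
\norm{\bx_{t+1}}^2-\norm{\bx_t}^2\le2\eta\ip{\bxi_t}{\bx_t}-2\eta\Delta_ta_t+2\eta^2|\Delta_t|\norm{\bh_t}+2\eta^2\norm{\bxi_t}^2+2\eta^2\Delta_t^2 .
\]
Now $2\eta^2|\Delta_t|\norm{\bh_t}\le\frac\eta2\Delta_t^2+2\eta^3\norm{\bh_t}^2$ and $2\eta^2\le\eta/2$. The term $-\eta\Delta_t^2$ in \eqref{eq:tele} thus absorbs both multiples of $\Delta_t^2$, and
\begin{equation}\label{eq:step}
\norm{\bx_{t+1}}^2-\norm{\bx_t}^2\le2\eta\ip{\bxi_t}{\bx_t}+2\eta^2\norm{\bxi_t}^2+2\eta^3\norm{\bh_t}^2+\eta(b_t^2-a_t^2).
\end{equation}

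\emph{Step 2: Summation.}
Let $x_*=\max_{t\le n}\norm{\bx_t}$ and $e_*=\max_{t\le n}\norm{\be_t}$. Since $U\ge\tau^2$, we have $\eta\norm{\bh_t}\le CR\eta\tau\le CR\kappa$. Consequently,
\begin{equation}\label{eq:ex}
e_*\le x_*+CR\kappa,\qquad\norm{\bx_0}\le R(1+C\kappa).
\end{equation}
We have $|b_j-a_{j+1}|\le\eta\norm{\bg_j}\le\eta(3R+2e_*)$ and $|b_j+a_{j+1}|\le2e_*$. Hence, for all $t\le n$,
\begin{align*}
\eta\sum_{j<t}(b_j^2-a_j^2)&=\eta(a_t^2-a_0^2)+\eta\sum_{j<t}(b_j^2-a_{j+1}^2)\\
&\le\frac{e_*^2}c+\frac{7e_*^2+3R^2}{c^2}\le\frac{2e_*^2+R^2}c\le\frac{4x_*^2+R^2}c+CR^2\kappa^2 .
\end{align*}
By Lemma~\ref{lem:qv},
\[
\sum_{j<n}\big(\eta^2\norm{\bxi_j}^2+\eta^3\norm{\bh_j}^2\big)\le CR^2\eta^2U(1+\eta\tau)\le CR^2\kappa^2 .
\]
Apply \eqref{eq:m1} with $\bzeta_j=\eta\bxi_j$, $u=CR^2\eta^2U$ and $\sigma=\min\{\kappa,1/4\}$. Outside an event of probability $e^{-\ell}$, for all $t\le n$,
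\[
2\eta\sum_{j<t}\ip{\bxi_j}{\bx_j}\le\sigma x_*^2+CR^2(\kappa+\kappa^2).
\]
Summing \eqref{eq:step} and maximizing over $t$, we obtain
\[
(1-y)\,x_*^2\le R^2\Big(1+\frac1c+C\kappa+C\kappa^2\Big),\qquad y\coloneqq\sigma+\frac4c\le\frac34 .
\]
As $(1-y)^{-1}\le1+4y\le4$, this gives $x_*\le R(1+C(1/c+\kappa))$. The first claim follows from \eqref{eq:ex} and $\norm{\bth_t}\le e_*+R$.

\emph{Step 3: The residual.}
Let $\bw_t=(1,\bth_t)$. On the event just obtained, $\norm{\bw_t}\le2\rho_\eta R$ and $\norm{\bg_t}\le3\rho_\eta R$. We have $\bar G\bw_t=-A\be_t$ and $\sum_{t<n}G(Z_t)\bw_t=\bth_n/\eta$. Using \eqref{eq:poisson} and summing by parts,
\[
nA(\bar\bth-\bth^*)=-\frac{\bth_n}\eta+\sum_{t<n}\Xi_t\bw_t+(H_0\bw_0-H_n\bw_n)+\eta\sum_{t<n}H_{t+1}(0,\bg_t).
\]
The first term has norm at most $\rho_\eta R/\eta$. For the second, apply \eqref{eq:m2} with $\bzeta_t=\Xi_t\bw_t$ and the deterministic value $u=C\rho_\eta^2R^2U$. Its norm is at most $C\rho_\eta R\sqrt{U\ell}$, outside an event of probability $e^{-\ell}$. The third term has norm at most $C\rho_\eta R\tau\le C\rho_\eta R\sqrt U$. By Cauchy--Schwarz and Lemma~\ref{lem:qv}, the fourth has norm at most $C\rho_\eta R\,\eta\sqrt{n\tau U}$. This proves \eqref{eq:res}.
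\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Fix any $\ell\ge q$, and define $\beta$, $\rho$ and $\varepsilon$ from it as in the statement. Let $\mathcal G$ be the $\sigma$-field generated by $s_0,\dots,s_{2n}$ and $\Gamma$. Both $\eta$ and $\mathcal E$ are $\mathcal G$-measurable, and $\eta\le1/(c\sqrt n)$ always. Given $\mathcal G$, Proposition~\ref{prop:fixed} applies to the chain started at $s_{2n}$.

When the conclusions of Proposition~\ref{prop:cal} hold,
\[
\eta^2U\le\frac{C(\widehat S+\tau^2\ell)}{c^2(n+\widehat S)}\le\frac{C\beta}{c^2},\qquad\frac1\eta\le Cc\sqrt{\frac{\tau n\ell}q}.
\]
In addition, $\eta\tau\le2\tau/(c\sqrt T)$ and $U\le C\beta\tau T$. So $\rho_\eta\le\rho$, and each of the three terms in the bracket of \eqref{eq:res} is at most $Cn\varepsilon$. Thus, on $\mathcal E$ and outside an event of probability at most $11e^{-\ell}$,
\begin{equation}\label{eq:tail}
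\max_{t\le n}\norm{\bth_t}\le\rho R,\qquad\norm{A(\bar\bth-\bth^*)}\le C\rho R\,\varepsilon .
\end{equation}
Use this with three times the value of $\ell$ in the theorem. That changes only the constants, and makes the failure probability at most $\delta$. Lemma~\ref{lem:sketch} and \eqref{eq:two} finish the proof. The last assertion of the theorem follows by substitution, since there $\ell=q$ and $\beta\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X=(\max_{t\le n}\norm{\bth_t}/R-2)_+$ and $\bar\be=\bar\bth-\bth^*$. Since $q=1$ and $T\ge\tau^2$, we have $\beta\le2\ell$ for every $\ell\ge1$. By \eqref{eq:tail}, on $\mathcal E$ and outside an event of probability $11e^{-\ell}$,
\[
X\le C\ell/c,\qquad\norm{A\bar\be}\le CcR\,\ell^2\sqrt{\tau/T}.
\]
Integrating these tails gives $\E[X^2\mathbf 1_{\mathcal E}]\le C/c^2$ and $\E[\norm{A\bar\be}^2\mathbf 1_{\mathcal E}]\le Cc^2R^2\tau/T$.

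On $\mathcal E^c$ we use only $\eta\le1/(c\sqrt n)$, which implies $\kappa\le C\sqrt\tau\,\ell/c$. Proposition~\ref{prop:fixed} then gives $\E[X^2\mid\mathcal G]\le C\tau/c^2$. Moreover, $\norm{A\bar\be}\le2\norm{\bar\be}\le2(3+X)R$. Since $\Prob(\mathcal E^c)\le T^{-2}$, this event contributes at most $C\tau/(c^2T^2)$ to $\E[X^2]$, and at most $CR^2\tau/T^2$ to $\E\norm{A\bar\be}^2$. This proves the second claim and shows that $\E[X^2]\le C/c^2$. Minkowski's inequality gives the first claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All instances have $d=1$ and $\bphi\equiv1$, and the reward depends only on the current state. With $\epsilon=1-\gamma$, we then have $\theta^*=\E_\pi[r]/\epsilon$ and $f(\theta)=\epsilon(\theta-\theta^*)^2$. A two-state chain with second eigenvalue $\lambda\in[0,1-2/\bar\tau]$ has $\tau\le\bar\tau$, because $\lambda^{\bar\tau}\le e^{-2}<1/4$.

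\paragraph{Part (a).}
Let $\epsilon=4K/\sqrt T$ and $a=\bar\tau/(4T)$. The hypotheses give $\epsilon\le a\le1/4$. The states are $1$ and $2$, with rewards $a$ and $-1$, and $s_0=1$. Let $\theta^\circ$ be the (possibly random) output on the trajectory that never leaves state $1$.

First let $s_1,s_2,\dots$ be i.i.d., equal to $2$ with probability $p$. Then $\tau=1$, and the fixed point $\theta_p^*$ tends to $a/\epsilon\ge1$ as $p\to0$. By $K$-robustness,
\[
(1-p)^T\,\epsilon\,\E(\theta^\circ-\theta_p^*)^2\le\frac\epsilon4\max\{1,(\theta_p^*)^2\}.
\]
Letting $p\to0$ gives $\E(\theta^\circ-a/\epsilon)^2\le a^2/(4\epsilon^2)$. By the triangle inequality, $\E(\theta^\circ)^2\ge a^2/(4\epsilon^2)$.

Now let $P(1,2)=1/(2T)$ and $P(2,1)=2/\bar\tau$. Then $\tau\le\bar\tau$ and $\pi(2)=a\,\pi(1)$, so $\theta^*=0$ and $R=1$. The chain stays in state $1$ for all $T$ steps with probability at least $1/2$. Therefore
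\[
\E\hat\theta^2\ge\frac{a^2}{8\epsilon^2}=\frac{\bar\tau^2}{2048K^2T}.
\]

\paragraph{Part (b).}
Again let $\epsilon=4K/\sqrt T\le1$. The recursion reads $\theta_{t+1}=(1-\eta_t\epsilon)\theta_t+\eta_tr(Z_t)$. Hence $\hat\theta=\sum_{t<T}w_t\,r(Z_t)$, with coefficients that depend only on $T$ and $\gamma$. On an i.i.d.\ chain with $r\equiv1$, we have $\theta^*=R=1/\epsilon$. Robustness then gives $|\sum_tw_t-1/\epsilon|\le1/(2\epsilon)$, so $\sum_tw_t\ge1/(2\epsilon)$.

Now take the symmetric chain on $\{-1,1\}$ with second eigenvalue $\lambda=1-2/\bar\tau$, and let $r(s,s')=s$. Then $\theta^*=0$. The innovations $u_t=s_t-\lambda s_{t-1}$ are martingale differences with variance $1-\lambda^2$. Put $Y=s_0+(1+\lambda)^{-1}\sum_{t=1}^{T-1}u_t$. From $s_j=\lambda^js_0+\sum_{t=1}^j\lambda^{j-t}u_t$, we get $\E[Ys_j]=1$ for all $j<T$. Also,
\[
\E Y^2=1+(T-1)\frac{1-\lambda}{1+\lambda}\le\frac{3T}{\bar\tau}.
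\]
By Cauchy--Schwarz,
\[
\E\hat\theta^2\ge\frac{(\sum_tw_t)^2}{\E Y^2}\ge\frac{\bar\tau}{12\epsilon^2T}=\frac{\bar\tau}{192K^2}.
\]
Convexity gives $\max_t\E\theta_t^2\ge\E\hat\theta^2$, and $\E f(\hat\theta)=\epsilon\,\E\hat\theta^2$ gives the second bound.

\paragraph{Part (c).}
Let $\epsilon=\frac14\sqrt{\bar\tau/T}$. The states are $\pm1$, with $r(s,s')=s$ and $s_0=1$. Let $\pi_\pm$ be the law on the states with mean $\pm\epsilon$. Under $P_\pm$, the state is redrawn from $\pi_\pm$ with probability $2/\bar\tau$, and is kept otherwise. Then $\theta^*=\pm1$.

By the chain rule and convexity, the relative entropy between the two laws of the trajectory is at most
\[
T\cdot\frac2{\bar\tau}\cdot\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{6T\epsilon^2}{\bar\tau}=\frac38 .
\]
By Pinsker's inequality, their total variation distance is below $1/2$. Since $(\hat\theta-1)^2+(\hat\theta+1)^2\ge2$, the two risks sum to at least $\epsilon$. One of them is therefore at least $\epsilon/2=\frac18\sqrt{\bar\tau/T}$. \qed

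\section{Running Without a Known Horizon}\label{app:doubling}

The usual doubling trick, also used by \citet{lee25}, applies. Run Algorithm~\ref{alg} on consecutive stretches of the trajectory, with budgets $8,16,32,\dots$. After $T\ge8$ transitions, the last completed run had a budget of at least $T/4$. Our bounds hold from every initial state. Hence, once $T\ge4\tau^2$, Theorem~\ref{thm:main} and Corollary~\ref{cor:rate} hold for that run, with a larger constant $C$.

\end{document}
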